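# One Expert per Task Suffices for Mixture-of-Experts in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) model limits forgetting in continual learning (CL) when its router discovers which arrivals belong to the same task. For $N$ overparameterized linear regression tasks, the existing theory requires $\Omega(N\ln N)$ experts and a distinct feature signal for each task, and its generalization bound does not tend to zero. We remove these three limitations with a router that keeps one adaptive threshold per expert and uses exactly $N$ experts. When the signals identify the tasks, we compute forgetting and generalization error exactly, and the error decays exponentially. Our main result allows the signals to coincide or be absent. Under a batch-size condition, the experts separate the tasks from a random initialization, and both metrics are at most $O(\log T/T)$ after $T$ rounds. This holds for every recurrent task order, including cyclic orders. We also show that $N$ experts are necessary and that the rate in $T$ is optimal up to the logarithm. The main tool is a volume inequality for random projections, which prevents an expert from remaining between several tasks.

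## 1 Introduction

In continual learning (CL), a learner trains on a stream of tasks without revisiting old data. A single model that fits each new task overwrites what it has learned, an effect known as *catastrophic forgetting* (McCloskey & Cohen, 1989). The Mixture-of-Experts (MoE) model (Shazeer et al., 2017) offers a remedy, since different tasks can be sent to different experts.

Li et al. (2025) initiated the theory of this remedy, using $N$ linear regression tasks with ground truths $w_1,\dots,w_N$. Their Theorem 1 assumes $M=\Omega(N\ln N)$ experts, i.i.d. uniform arrivals, and a unique feature signal for each task. It bounds the expected generalization error $\mathbb E[G_T]$ by a convex combination of
$$\frac1N\sum_n\|w_n\|^2\qquad\text{and}\qquad\frac1{N^2}\sum_{n\ne n'}\|w_n-w_{n'}\|^2 .$$
This bound stays above a positive constant for all $T$ and $M$.

We keep their data model, expert update and metrics. We change the router, and we start the experts at arbitrarily small random points. Our router reads the training labels, through the distance an expert would have to move to fit the current batch. Our contributions are the following.

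We obtain *vanishing error with the smallest possible number of experts*.

| Result | Experts | Feature signals | Task order | $\mathbb E[G_T]$ |
|---|---|---|---|---|
| Li et al. (2025), Theorem 1 | $\Omega(N\ln N)$ | unique | i.i.d. | bound does not vanish |
| Theorem 1 | $N$ | identify the tasks | arbitrary | exact, exponentially small if i.i.d. |
| Theorem 2 | $N$ | may coincide or be absent | recurrent | $O(\log T/T)$ |

We prove *global convergence of the router without informative signals*. Theorem 1 is elementary, and most of our work goes into Theorem 2. Consider i.i.d. or cyclic arrivals of batches of $s\le d/2$ samples in dimension $d$, with no signals. If $s\ge CN$, then with high probability every task permanently has its own expert after $e^{O(N^2/s)}\,\tilde O(N^2d/s)$ rounds. No data are stored, and the separation between tasks enters only logarithmically.

We give *lower bounds that explain the design*. The error cannot vanish with fewer than $N$ experts. At a fixed noise level, it also cannot vanish with the linear gate of Li et al. (2025), however that gate is trained. With $N$ experts and a shared signal, no router beats the rate $1/T$.

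## 2 Related work

**Continual learning.** Evron et al. (2022) relate continual linear regression to Kaczmarz projections. Lin et al. (2023) compute forgetting and generalization error for Gaussian features, and our Lemma 2(b) adapts their one-step identity. Karpel et al. (2026) study optimal regularization. These works concern a single model.

**Mixture-of-Experts model.** Chen et al. (2022) prove expert specialization on clustered data. Candocia et al. (2026) prove global convergence of population gradient EM for linear experts, with order $N\log N$ experts and well-separated input clusters. Our router draws on earlier designs. Recruiting a unit when no existing unit passes a test goes back to Carpenter & Grossberg (1987). Experts select their own inputs in Zhou et al. (2022), and do so through running thresholds in Sun et al. (2026).

**Mixed linear regression.** Training on small residuals is the idea behind trimmed least squares (Shen & Sanghavi, 2019), which also removes components one at a time, and behind quantile Kaczmarz methods (Haddock et al., 2022). George et al. (2022) run several Kaczmarz iterates and prove almost sure convergence, with a linear rate under further conditions. From i.i.d. data, dedicated estimators recover the ground truths in polynomial time (Kong et al., 2020; Jain et al., 2023; Cao et al., 2027). Learnability by an unrestricted algorithm is therefore known. We show that the interpolating experts achieve it themselves, in one pass and without i.i.d. arrivals.

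**MoE in CL.** Lee et al. (2020) add experts as new tasks are detected. The closest theoretical results are those of Li et al. (2025) and their extension to edge computing (Li & Duan, 2025). Both bound the error by a constant. Our proofs use none of their lemmas and differ on two basic points. The signal column makes the update anisotropic, and an expert keeps improving when it meets the same task again.

## 3 Problem setting and MoE model design

**Notations.** Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. We have not optimized constants.

### 3.1 CL in linear models

**Ground truth and dataset.** There are $N\ge2$ tasks. Task $n$ has a ground truth $w_n\in\mathbb R^d$ with $\|w_n\|\le R$ and a feature signal $v_n\in\mathbb R^d$. Except in Section 5.2, $\Delta>0$ is a lower bound on $\|w_n-w_{n'}\|$ for $n\ne n'$. The signals are either all nonzero or all zero, and they may coincide.

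**Definition 1** (cf. Li et al., 2025). In round $t$, task $n_t$ arrives with a dataset $\mathcal D_t=(X_t,y_t)$, where $X_t\in\mathbb R^{d\times s}$, $2\le s<d$, and $y_t=X_t^\top w_{n_t}$. One column of $X_t$, in an unknown position, equals $\beta_tv_{n_t}$. The other columns are $\sigma_t$ times fresh independent standard Gaussian vectors. Here $\beta_t,\sigma_t>0$. The task order, the scales and positions, and the Gaussian vectors are mutually independent.

The learner does not observe $n_t$. We call the order *$W$-recurrent* if, for all $t\ge0$ and $n$,
$$\mathbb P\big(n\in\{n_{t+1},\dots,n_{t+W}\}\mid n_1,\dots,n_t\big)\ge\tfrac12 .$$
This forces $N\le2W$. Both i.i.d. uniform orders and cyclic orders are $N$-recurrent.

**Signal classes.** The models that fit the signal sample of task $n$ form the set
$$H_n=\{u:\langle v_n,u-w_n\rangle=0\}.$$
Tasks with the same $H_n$ form a *class*. Let $J\le N$ be an upper bound on the class sizes. Pairwise non-parallel signals allow $J=1$, while zero signals force $J=N$. We put
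$$D=\dim H_n\in\{d-1,d\},\qquad \gamma=\frac{s-1}{D},\qquad r=1-\gamma .$$

### 3.2 Structure of the MoE model

Fix any $\varepsilon\in(0,R]$. The $M$ experts start at independent draws $w_0^{(m)}$ from $\mathcal N(0,\frac{\varepsilon^2}{2d}I_d)$ conditioned on having norm at most $\varepsilon$.

In round $t$, the router selects one expert $m_t$, which moves to the nearest model that fits $\mathcal D_t$. Writing $P_t$ for the orthogonal projector onto the column span of $X_t$, this update is
$$w_t^{(m_t)}=(I-P_t)\,w_{t-1}^{(m_t)}+P_tw_{n_t}.\tag{1}$$
The other experts do not move. The *locality loss* of expert $m$ is the squared length of the step it would take:
$$\ell_t^{(m)}=\big\|(X_t^\top)^\dagger\big(y_t-X_t^\top w_{t-1}^{(m)}\big)\big\|^2=\big\|P_t\big(w_{t-1}^{(m)}-w_{n_t}\big)\big\|^2 .$$
Li et al. (2025) use the step length to train their gate. We route on it directly.

### 3.3 Training of the MoE model with key designs

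*Key design I: Adaptive thresholds.* Each recruited expert has a threshold $\theta^{(m)}$ on its locality loss. In every round,
$$\theta^{(m)}\leftarrow\theta^{(m)}\exp\big(b-a\,\mathbf 1\{m_t=m\}\big).\tag{2}$$
Thus the threshold tightens when the expert is used and relaxes slowly otherwise.

*Key design II: Probation.* A new expert gets $T_0$ rounds to specialize before another is recruited for its class. Meanwhile, rejected batches go to a reserve expert.

> **Algorithm 1: Threshold routing for CL**
>
> Initially, experts $1,\dots,M-1$ are idle and expert $M$ is the reserve. In round $t$:
>
> 1. Let $\mathcal C_t$ be the set of recruited experts that fit at least one sample of $\mathcal D_t$ exactly.
> 2. If some $m\in\mathcal C_t$ has $\ell_t^{(m)}\le\theta^{(m)}$, let $m_t$ be the smallest such $m$.
> 3. Otherwise, if some expert is idle and no member of $\mathcal C_t$ is on probation, recruit the first idle expert as $m_t$. Set $\theta^{(m_t)}=4R^2$, and put it on probation for rounds $t,\dots,t+T_0-1$.
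> 4. Otherwise, set $m_t=M$.
> 5. Apply (1) to expert $m_t$ and (2) to all recruited experts.

**Parameters.** Let $\Phi$ be the distribution function of $\mathrm{Beta}(\alpha,\bar\alpha)$, where $\alpha=(s-1)/2$ and $\bar\alpha=D/2-\alpha$. Its mean is $\gamma$. For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, set
$$q=2\cdot10^4(J+1),\qquad x_0=\frac{\alpha-q}{\alpha-q+\bar\alpha},\qquad p=\Phi(x_0),$$
$$a=\frac\gamma{16},\qquad b=\frac{ap}{20W},\qquad T_0=\Big\lceil\frac{C_0}{b}\log\frac{dR^2}{b\,\varepsilon\Delta\delta}\Big\rceil,\qquad T_1=(2J+1)T_0 .$$
Whenever the thresholds are in use, we assume that the order is $W$-recurrent and that
$$\gamma\le\tfrac12,\qquad\alpha\ge\max\{2q,\ 4\log(320W)\}.\tag{3}$$
Condition (3) holds if $C(J+\log W)\le s\le d/2$.

## 4 Theoretical results on MoE training for CL

Step 1 of Algorithm 1 separates the classes. Within a class, an expert could sit between several tasks and accept a few batches from each. Its expected movement can vanish at such a position, so we study its distribution. The first lemma limits how much one update can concentrate that distribution. We identify the set $H_n$ of the class with $\mathbb R^D$.

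**Lemma 1.** *Let $\mathcal V\subset\mathbb R^D$ be a subspace of dimension $k$, where $1\le k\le D-2$, and let*
$$\mu(du)=\operatorname{dist}(u,\mathcal V)^{-(D-k-2)}\,du .$$
*Let $\mathcal K_B$ be the Markov kernel of update (1) for a ground truth in $\mathcal V$, conditioned on removing the fraction $B\in(0,1)$ of the squared error. Then*
$$\mu\mathcal K_B\le(1-B)^{-(k+1)}\mu .$$

The proof is in Appendix B. We take $\mathcal V$ to contain the ground truths of the class, so the exponent is $J+1$ in every dimension.

A batch accepted only because its loss was unusually small has the opposite effect: it dilutes the distribution, and by a larger factor. Dilution cannot continue for long in a region of limited volume, so such acceptances are rare. This reasoning is inspired by the positivity of entropy production (Ruelle, 1996) and integral fluctuation theorems (Seifert, 2005).

To state the consequence, let $\mathcal S$ be a set of tasks in one class, with $n_1\in\mathcal S$. A *solo expert* for $\mathcal S$ starts from the random initialization with threshold $4R^2$. It accepts round $t$ when $n_t\in\mathcal S$ and its locality loss is at most its threshold, and it follows (1) and (2).

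**Proposition 1.** *Assume (3), and let $n^*\in\mathcal S$ be the task nearest to the solo expert after round $T_0$. With probability at least $1-\delta/(2N)$, for every $t>T_0$, the expert accepts round $t$ if and only if $n_t=n^*$.*

The proof is in Appendix C. Once an expert has specialized, its task no longer reaches later experts, and the argument can be repeated.

**Proposition 2.** *Assume (3) and $M\ge N$. There is an injection $\pi:[N]\to[M]$, determined by the first $T_1$ rounds, such that with probability at least $1-\delta$, Algorithm 1 selects $m_t=\pi(n_t)$ for all $t>T_1$. Moreover,*
$$T_1\le C\,e^{CJ^2/s}\,\frac{JWd}{s}\,\log\frac{WdR^2}{\varepsilon\Delta\delta}.\tag{4}$$

The proof is in Appendix D. The guarantee covers an infinite horizon, although the thresholds are never frozen.

## 5 Theoretical results on forgetting and generalization

We use the metrics of Li et al. (2025). With $\mathcal E_\tau(w)=\|w-w_{n_\tau}\|^2$, the *forgetting* and the *overall generalization error* are
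$$F_t=\frac1{t-1}\sum_{\tau=1}^{t-1}\Big(\mathcal E_\tau(w_t^{(m_\tau)})-\mathcal E_\tau(w_\tau^{(m_\tau)})\Big),\qquad G_T=\frac1T\sum_{\tau=1}^T\mathcal E_\tau(w_T^{(m_\tau)}).$$
Each arrival is evaluated on the expert that originally received it, so early routing mistakes are charged. We begin with benchmarks that hold for any training rule.

**Proposition 3.** *Let the order be i.i.d. uniform.*

*1) If $M<N$, every router has $\liminf_{T\to\infty}\mathbb E[G_T]\ge\Delta^2/(2N)$.*

*2) Suppose the router sees the current batch only through a statistic. Suppose also that, given the past, the laws of this statistic under two fixed tasks are always within total variation distance $1-\omega$. Then*
$$\mathbb E[G_T]\ge\frac{\Delta^2}{2}\Big(\frac\omega N-2\sqrt{\frac M{NT}}\Big).$$

*3) Let $M=N$, $s\le d/2$ and $\Delta\le R/N$, and let all signals be equal. There is $c>0$, independent of $T$ and of the router, such that for each $T\ge N+2$ some admissible ground truths give $\mathbb E[G_T]\ge c/T$.*

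The proof is in Appendix E. The gate of Li et al. (2025) sees only the sum of the columns of $X_t$, which has law $\mathcal N(\beta_tv_{n_t},(s-1)\sigma_t^2I_d)$. For bounded $\beta_t$ and constant $\sigma_t$, part 2 therefore gives a positive error floor, although this floor is small when the signals are strong. If two tasks have equal signals, part 2 applies with $\omega=1$ to every router that ignores the current labels.

### 5.1 Case I: As many experts as tasks

We first treat signals that identify the tasks. Let $e_n$ be the expected squared distance from $w_n$ to the projection of $w_0^{(1)}$ onto $H_n$. Its average satisfies
$$\bar e:=\frac1N\sum_ne_n\le\frac1N\sum_n\|w_n\|^2+\varepsilon^2 .$$
Let $L_n$ be the number of arrivals of task $n$ up to round $T$.

**Theorem 1.** *Let $J=1$ and $M\ge N$, and run Algorithm 1 with all thresholds set to $\infty$. For every order and every $2\le s<d$, almost surely $F_t\le0$ for all $t\ge2$, and*
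$$\mathbb E[G_T\mid n_1,\dots,n_T]=\sum_n\frac{L_n}T\,r^{L_n}e_n .$$
*For the i.i.d. uniform order, with $\lambda=1-\gamma/N$,*
$$\mathbb E[G_T]=r\,\bar e\,\lambda^{T-1},\qquad\mathbb E[F_t]=r\,\bar e\,\Big(\lambda^{t-1}-\frac{1-\lambda^{t-1}}{(t-1)(1-\lambda)}\Big).$$

The proof is in Appendix F. Our main theorem removes the assumption $J=1$.

**Theorem 2.** *Let $M=N$, let the order be $W$-recurrent, and assume (3). Run Algorithm 1 with $\delta=T^{-2}$. If $T\ge2T_1$, then*
$$\max\big\{\mathbb E[F_T],\ \mathbb E[G_T]\big\}\le\frac{10R^2T_1}{T}\le C\,e^{CJ^2/s}\,\frac{R^2JWd}{sT}\,\log\frac{TWdR^2}{\varepsilon\Delta}.$$

The proof is in Appendix G. We draw three conclusions.

1) *Forgetting.* With identifying signals, no old task ever gets worse. Without them, on the event of Proposition 2, tasks interfere only during the first $T_1$ rounds.

2) *Generalization error.* Theorem 1 matches a learner that is told the task identities and trains one expert per task by (1). With shared signals, Proposition 3 rules out exponential decay and shows that Theorem 2 is optimal in $T$ up to the logarithm. The factor $e^{CJ^2/s}$ is bounded once $s\ge J^2$.

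3) *Expert number.* Vanishing error requires exactly $N$ experts. Any additional experts can be left unused.

### 5.2 Case II: Fewer experts than tasks

Suppose the tasks form $K\ge2$ clusters, each contained in one class. Ground truths in different clusters are at least $\Delta$ apart, and each cluster has diameter at most $\Delta/10$. Let $\psi_n$ be the average of $\|w_{n'}-w_n\|^2$ over all $n'$ in the cluster of $n$, and let $\Psi=\frac1N\sum_n\psi_n$.

Here we borrow the idea of early termination from Li et al. (2025). The first time a threshold falls to $\gamma\Delta^2/100$ or below, we reset it to $\gamma\Delta^2/5$ and freeze it.

**Theorem 3.** *Let $M=K$, and let the order be i.i.d. uniform with $W=N$. Assume (3) and $s\ge C\log(NT)$. Run Algorithm 1 with early termination and $\delta=T^{-2}$. If $T\ge2T_1$, then*
$$\mathbb E[G_T]\le\Psi+\frac{10R^2T_1}T .$$

The proof is in Appendix H. The bound in Theorem 2 of Li et al. (2025) has the same limit $\Psi$, but requires $\Omega(K\ln K)$ experts and informative signals. The two results are not nested, because ours places each cluster in one class. That condition always holds when signals are absent.

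## 6 Conclusion

One expert per task is necessary and sufficient for vanishing error in this model of CL. A scalar threshold per expert achieves it even when the features carry no information about the task, provided (3) holds. Our analysis relies on noiseless labels, exact fitting and Gaussian samples, and its constants are large. It leaves open whether a router of this kind works for batches much smaller than $J$, and whether the factor $J$ in (4) can be removed.

# Appendix

## A Analysis of a single update

**Lemma 2.** *Condition on $n_t=n$. Let $u$ be independent of the Gaussian vectors of round $t$, let $\bar u$ be its projection onto $H_n$, and let $u'$ be its update by (1).*

*(a) We have $u'\in H_n$, and $\bar u$ has the same update as $u$. If $e=\bar u-w_n\ne0$, then*
$$P_te=Be+\sqrt{B(1-B)}\,\|e\|\,\zeta,$$
*where $B\sim\mathrm{Beta}(\alpha,\bar\alpha)$, and $\zeta$ is an independent uniform unit vector orthogonal to $e$ and $v_n$.*

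*(b) For $w\in H_n$, $\ \mathbb E[\|u'-w\|^2\mid u]=r\|\bar u-w\|^2+\gamma\|w_n-w\|^2$.*

*(c) Under any routing, $\|w_t^{(m)}\|^2\le(t+1)R^2$. Hence every model error at time $t$ is at most $4(t+1)R^2$.*

*(d) Almost surely, an expert trained on a nonempty set of earlier rounds, all from one class, fits a sample of $\mathcal D_t$ exactly if and only if $n_t$ belongs to that class.*

*Proof.* (a) The update projects onto an affine subspace of $H_n$, which gives the first claim. On $v_n^\perp$, the map $P_t$ is a uniformly random projector of rank $s-1$. Thus $B=\|P_te\|^2/\|e\|^2$ has the stated law, and $\langle P_te,e\rangle=B\|e\|^2$. Invariance under rotations of $v_n^\perp$ that fix $e$ gives the law of $\zeta$.

For later use, put $\hat e=e/\|e\|$ and $\cos\varphi=\sqrt{1-B}$. Then
$$u'-w_n=\|e\|\cos\varphi\,\big(\hat e\cos\varphi-\zeta\sin\varphi\big).\tag{5}$$
Given $B$, the radius is multiplied by $\cos\varphi$, and the direction moves to a uniform point at angle $\varphi$. This kernel on the sphere is symmetric.

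(b) Use the orthogonal decomposition $u'-w=(I-P_t)(\bar u-w)+P_t(w_n-w)$.

(c) By (1), $\|u'\|^2=\|(I-P_t)u\|^2+\|P_tw_n\|^2\le\|u\|^2+R^2$.

(d) Fix the order and the set of rounds, and let $H$ be the set associated with their class. The expert lies in $H$, so it fits every signal sample of that class.

The projection of its initial point onto $H$ has a density. By (5), an update with given $B$ maps Lebesgue measure on $H$ to a multiple of itself, so the expert still has a density. It therefore almost surely avoids every $H_{n'}\ne H$ and every ground truth. It then misses the signal sample of any other class, and almost surely misses each fresh Gaussian sample. For each $t$ there are finitely many sets of earlier rounds, so this holds for all of them simultaneously. ∎

**Lemma 3.** *Assume (3). Then $\gamma/2\le x_0\le\gamma$, and for $0<c\le1$:*

*(a) $\Phi(cx)\ge c^\alpha\Phi(x)$ for all $x>0$;*

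*(b) $\Phi(cx)\le c^q\Phi(x)$ for $0<x\le x_0$;*

*(c) $\Phi(c\gamma/2)\le c^{\alpha/2}p$;*

*(d) $1/p\le e^{C(1+J^2/s)}$.*

*Proof.* The definition of $x_0$ gives $\gamma(1-q/\alpha)\le x_0\le\gamma$.

The density $\Phi'(z)$ is proportional to $z^{\alpha-1}(1-z)^{\bar\alpha-1}$ on $(0,1)$. Thus $z^{1-\alpha}\Phi'(z)$ is nonincreasing on $(0,\infty)$, and integration gives (a).

If $0<\nu\le\alpha-\bar\alpha x/(1-x)$, then $z^{1-\nu}\Phi'(z)$ is nondecreasing on $(0,x]$, so $\Phi(cx)\le c^\nu\Phi(x)$. We may take $\nu=q$ for $x\le x_0$, and $\nu=\alpha/2$ for $x=\gamma/2$. This gives (b) and (c).

For (d), let $\tilde B\sim\mathrm{Beta}(\alpha-q,\bar\alpha)$. It has mean $x_0$ and variance at most $2x_0^2/\alpha$. A real random variable with a log-concave density is at most its mean with probability at least $1/e$ (Lovász & Vempala, 2007). With Chebyshev's inequality, this gives
$$\mathbb P\big(x_0(1-5/\sqrt\alpha)\le\tilde B\le x_0\big)\ge\frac1e-\frac2{25}\ge\frac14 .$$
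Jensen's inequality gives $\mathbb E[B^{-q}]\ge\gamma^{-q}$. Therefore
$$p=\mathbb E[B^{-q}]\;\mathbb E\big[\tilde B^q;\tilde B\le x_0\big]\ge\frac14\Big(1-\frac q\alpha\Big)^q\Big(1-\frac5{\sqrt\alpha}\Big)^q\ge\frac14e^{-2q^2/\alpha-10q/\sqrt\alpha}.\qquad∎$$

## B Proof of Lemma 1

Since $\mu$ is invariant under translations along $\mathcal V$, we may place the ground truth at the origin. Put $\nu=D-k-2$. On the unit sphere, let $z=\operatorname{dist}(\cdot,\mathcal V)^2$ and $f=z^{-\nu/2}$. In polar coordinates,
$$\mu=\varrho^{k+1}d\varrho\cdot f(\hat e)\,d\hat e .$$
By (5), the kernel multiplies the radial measure by $(\cos\varphi)^{-(k+2)}$. It replaces $f$ by $\mathcal A_\varphi f$, the average of $f$ over the points at angle $\varphi$. Since $\cos^2\varphi=1-B$, it suffices to prove
$$\mathcal A_\varphi f\le(\cos\varphi)^{-k}f .\tag{6}$$

Let $\mathcal L$ be the spherical Laplacian. We have $\mathcal Lz=2(D-k)-2Dz$ and $\|\nabla z\|^2=4z(1-z)$. For $\eta>0$, the smooth function $f_\eta=(z+\eta)^{-\nu/2}$ therefore satisfies
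$$\mathcal Lf_\eta=\nu(z+\eta)^{-\nu/2-1}\Big[Dz-(D-k)+(D-k)(1-z)\frac z{z+\eta}\Big]\le\nu kf_\eta,$$
because the bracket is at most $kz$.

Fix $\hat e$, and put $h(\varphi)=\mathcal A_\varphi f_\eta(\hat e)$ and $j(\varphi)=(\sin\varphi)^{D-2}$. The divergence theorem on spherical caps gives
$$(jh')'=j\,\mathcal A_\varphi(\mathcal Lf_\eta)(\hat e)\le\nu k\,jh .$$
For $g(\varphi)=(\cos\varphi)^{-k}$, differentiation gives
$$(jg')'=\big[k\sec^2\varphi+k^2\tan^2\varphi+k(D-2)\big]jg\ge\nu k\,jg .$$
Hence $j(h'g-hg')$ is nonincreasing on $[0,\pi/2)$. It vanishes at $0$, so $h/g$ is nonincreasing and $h(\varphi)\le g(\varphi)f_\eta(\hat e)$. Letting $\eta\downarrow0$ proves (6) by monotone convergence. ∎

## C Proof of Proposition 1

The solo expert always accepts round 1. By Lemma 2(a), we may replace its initial point by the projection onto the set $H$ of its class. Identify $H$ with $\mathbb R^D$, placing the origin at the point of $H$ nearest to $0$. This does not increase any norm.

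Let $u_t$ be the model and $A_t$ the number of acceptances after round $t$. The threshold is then
$$\theta_t=4R^2e^{bt-aA_t}.$$
When $n_t\in\mathcal S$, let $B_t,\zeta_t$ be as in Lemma 2(a). The round is accepted exactly when $B_t\|u_{t-1}-w_{n_t}\|^2\le\theta_{t-1}$.

Let $Q_t$ count the rounds $i\le t$ with $n_i\in\mathcal S$ and $B_i\le2a$. Put
$$\kappa=J+1,\qquad\delta'=\frac\delta{12N},\qquad\Lambda_t=\log\frac{2d(t+1)R^2}{\varepsilon^2\delta'} .$$

**Lemma 4.** *With probability at least $1-6\delta'$, for all $t\ge1$,*
$$\theta_t\le4R^2e^{4\Lambda_t-bt/2},\qquad aQ_t\le\frac{bt}4+\Lambda_t,\qquad B_t\ge2e^{-2\Lambda_t}\ \text{ if }n_t\in\mathcal S .$$

This lemma uses no separation between the tasks, and it uses recurrence only after round 1.

### C.1 Proof of Lemma 4

For an accepted round $t$, define
$$x_t=\frac{e^{-a}\theta_{t-1}}{\|u_t-w_{n_t}\|^2}.$$
Call the acceptance *marginal* if $x_t\le x_0$, and let $S_t$ count the marginal acceptances up to round $t$.

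**Step 1: A weight with small expectation.** Let $\phi(x)=e^ax/(1+e^ax)$, and define
$$Z_t=\prod_{i\le t\text{ accepted}}(1-B_i)^\kappa\,\frac{\Phi(x_i)}{\Phi(\phi(x_i))}.$$
Condition on the whole order. Choose a $J$-dimensional subspace $\mathcal V$ containing the ground truths of $\mathcal S$, and let $\mu$ be as in Lemma 1. Let $\bar\mu$ be the product of $\mu$ and counting measure on the nonnegative integers.

We claim that the transition kernel of $(u_t,A_t)$, weighted by $Z_t/Z_{t-1}$, maps $\bar\mu$ to a measure that is at most $\bar\mu$. If $n_t\notin\mathcal S$, the kernel is the identity. Otherwise, fix a destination $(u',A')$ and put
$$x=\frac{4R^2e^{b(t-1)-aA'}}{\|u'-w_{n_t}\|^2}.$$
The destination can be reached in two ways.

- A rejection from $(u',A')$ has probability $1-\Phi(x)$ and weight 1.
- An acceptance from $(u,A'-1)$ has loss $\frac B{1-B}\|u'-w_{n_t}\|^2$ and threshold $e^ax\|u'-w_{n_t}\|^2$. Its acceptance condition is therefore $B\le\phi(x)$, and it has $x_t=x$.

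By Lemma 1, the second way contributes a density, relative to $\mu$, of at most
$$\int_0^{\phi(x)}(1-B)^{-\kappa}\,(1-B)^\kappa\frac{\Phi(x)}{\Phi(\phi(x))}\,d\Phi(B)=\Phi(x).$$
The two contributions sum to at most 1, which proves the claim.

Next, describe $u$ by its component in $\mathcal V$, its squared distance to $\mathcal V$, and the direction of its normal component. After rescaling by a constant, $\mu$ is Lebesgue measure in the first two coordinates times the uniform probability measure in the third. In particular, the centered ball of radius $\varrho$ has measure at most $(2\varrho)^J\varrho^2$.

Put $\sigma^2=\varepsilon^2/(2d)$. The conditioning event in the initialization has probability at least $1/2$, so the law of $u_0$ is at most $2\mathcal N(0,\sigma^2I_D)$. A chi-square density with at least two degrees of freedom is at most $1/2$. Hence $u_0$ has density at most $(2\pi)^{-J/2}\sigma^{-(J+2)}$ relative to $\mu$.

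By the claim, the same bound holds relative to $\bar\mu$ for the law of $(u_t,A_t)$ weighted by $Z_t$. Since $\|u_t\|^2\le(t+1)R^2$ and $0\le A_t\le t$,
$$\mathbb E[Z_t]\le(t+1)\Big(\frac{(t+1)R^2}{\sigma^2}\Big)^{(J+2)/2}.$$
Apply Markov's inequality with failure probability $\delta'/(t+1)^2$. With probability at least $1-\delta'$, for all $t$,
$$\log Z_t\le(J/2+4)\Lambda_t\le3\kappa\Lambda_t .\tag{7}$$

**Step 2: Marginal acceptances increase the weight.** Since $\phi(x)\le e^ax$, Lemma 3(a) gives $\Phi(x)/\Phi(\phi(x))\ge e^{-\alpha a}$ for all $x$.

If round $i$ is accepted and $B_i>2a$, then $\phi(x_i)\ge B_i>2a$. Consequently,
$$\phi(x_i)=e^ax_i\big(1-\phi(x_i)\big)\le e^{-a}x_i .$$
In this case the ratio $\Phi(x_i)/\Phi(\phi(x_i))$ is at least 1. If the acceptance is also marginal, the ratio is at least $e^{qa}$ by Lemma 3(b).

Let $\Sigma_t$ be the sum of $-\log(1-B_i)$ over accepted rounds $i\le t$. Since $q\le\alpha$, we obtain
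$$\log Z_t\ge qaS_t-2\alpha aQ_t-\kappa\Sigma_t .\tag{8}$$

**Step 3: A potential that rises only at marginal acceptances.** Put
$$\rho_t=\min_{n\in\mathcal S}\|u_t-w_n\|,\qquad V_t=\max\Big\{0,\ \log\frac{x_0\rho_t^2}{\theta_t}\Big\}.$$
Then $V_0=0$. A round without acceptance gives $V_t=\max\{0,V_{t-1}-b\}$. A non-marginal acceptance gives $V_t=0$, because $\theta_t/\rho_t^2\ge x_t>x_0$.

Consider a marginal acceptance with loss $\ell\le\theta_{t-1}$. Let $w$ be a ground truth of $\mathcal S$ nearest to $u_{t-1}$, and put $\xi_t=\langle\zeta_t,u_{t-1}-w\rangle/\rho_{t-1}$. Lemma 2(a) and $\rho_{t-1}\le\|u_{t-1}-w_{n_t}\|$ give
$$\rho_t^2\le\|u_t-w\|^2\le\rho_{t-1}^2+3\ell+2\sqrt\ell\,\rho_{t-1}|\xi_t|\le(1+\xi_t^2)\rho_{t-1}^2+4\ell .$$
The last expression is at most $(1+\xi_t^2+4\gamma)\max\{\rho_{t-1}^2,\theta_{t-1}/x_0\}$. Hence the total increase of $V$ up to round $t$ is at most
$$U_t=\sum_{i\le t\text{ marginal}}(a+4\gamma+\xi_i^2).$$

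Cut time into blocks of $W$ rounds. Let $Y_t$ count the complete blocks up to round $t$ that start with $V=0$. Every other complete block follows a block that ends with $V>0$. That preceding block either contains an acceptance or lowers $V$ by $bW$. Therefore
$$\frac tW-1\le Y_t+A_t+\frac{U_t}{bW}.\tag{9}$$

**Step 4: Concentration.** We no longer condition on the order. We use Ville's inequality in the following form. If adapted variables $\chi_i$ satisfy $\mathbb E[e^{\chi_i}\mid\text{past}]\le1$, then with probability at least $1-\delta'$ all their partial sums are at most $\log(1/\delta')$. We apply it four times, noting that $\log(1/\delta')\le\Lambda_t$.

First, $\mathbb E[(1-B)^{-1}]=1+\alpha/(\bar\alpha-1)\le e^{3\gamma}$. Acceptance imposes an upper bound on $B$, so conditioning on it can only lower this expectation. Thus
$$\Sigma_t\le3\gamma A_t+\Lambda_t=48aA_t+\Lambda_t .\tag{10}$$

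Second, Lemma 3(c) gives $\Phi(2a)\le2^{-\alpha}p$. By (3), $e^{\alpha/4}\Phi(2a)\le e^{-\alpha/4}p\le p/(320W)$. Hence $\alpha Q_t/4\le pt/(320W)+\Lambda_t$, which implies
$$\alpha aQ_t\le\frac{bt}4+\Lambda_t .\tag{11}$$

Third, $\zeta_i$ plays no role in whether round $i$ is a marginal acceptance. Also $\xi_i^2\le1$ has conditional mean at most $1/(D-1)$. So $e^{\xi_i^2}$ has conditional mean at most $1+2/(D-1)\le e^\gamma$, and
$$U_t\le(a+5\gamma)S_t+\Lambda_t=81aS_t+\Lambda_t .\tag{12}$$

Fourth, a block that starts with $V=0$ contains an acceptance with conditional probability at least $p/2$. For the first block this is certain. In a later block, the nearest task arrives with probability at least $1/2$. If nothing was accepted in the block before that arrival, the model is unchanged and the threshold has not fallen. The arrival is then accepted with probability at least $\Phi(x_0)=p$. Since $1-(1-e^{-1})p/2\le e^{-p/4}$, Ville's inequality over blocks gives
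$$\frac p4Y_t\le A_t+\Lambda_t .\tag{13}$$

Finally, $2e^{-2\Lambda_t}\le\frac\gamma2\,\delta'/(t+1)^2$. By Lemma 3(c) and a union bound, the claimed lower bounds on $B_t$ all hold with probability at least $1-\delta'$. Including (7), the six failure probabilities total at most $6\delta'$.

**Step 5: The threshold decays.** Combining (7), (8), (10) and (11),
$$qaS_t\le48\kappa\,aA_t+\frac{bt}2+5\kappa\Lambda_t .$$
Since $q=2\cdot10^4\kappa$, inequality (12) gives
$$U_t\le\tfrac14aA_t+\tfrac14bt+\tfrac32\Lambda_t .$$
Multiply (9) by $bW=ap/20$ and use (13):
$$bt\le bW+U_t+\frac a4(A_t+\Lambda_t)\le\tfrac12aA_t+\tfrac14bt+2\Lambda_t .$$
Thus $aA_t\ge\frac32bt-4\Lambda_t$, which is the bound on $\theta_t$. The bound on $Q_t$ follows from (11). ∎

### C.2 Final proof of Proposition 1

Work on the event of Lemma 4, which has probability at least $1-\delta/(2N)$. Since $\theta_{t-1}\le2\theta_t$, every accepted round satisfies
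$$\|u_t-w_{n_t}\|^2\le\|u_{t-1}-w_{n_t}\|^2\le\frac{\theta_{t-1}}{B_t}\le e^{2\Lambda_t}\theta_t .\tag{14}$$
Between acceptances, the model is fixed and the right side grows. Hence $\rho_t^2\le e^{2\Lambda_t}\theta_t$ for every $t\ge1$.

Let $t_1=\lfloor T_0/2\rfloor$. For $C_0$ large enough, every $t\ge t_1$ satisfies $bt\ge24\Lambda_t$ and $bt>8\log(4R/\Delta)$. For these $t$,
$$e^{2\Lambda_t}\theta_t\le4R^2e^{-bt/4}<\frac{\Delta^2}4 .$$
So $u_{t_1}$ is at distance less than $\Delta/2$ from some $w_{n^*}$ with $n^*\in\mathcal S$.

By (14), any task accepted later is at distance less than $\Delta/2$ from the current model. By induction, that task is $n^*$, and the distance to $w_{n^*}$ never increases. In particular, $n^*$ is the nearest task after round $T_0$.

After round $t_1$, a round without acceptance changes $\log(\|u_t-w_{n^*}\|^2/\theta_t)$ by $-b$. An acceptance changes it by
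$$\log(1-B_t)+a-b\le a\,\mathbf 1\{B_t\le2a\}-b .$$
Therefore, for $t\ge2t_1$,
$$\log\frac{\|u_t-w_{n^*}\|^2}{\theta_t}\le2\Lambda_{t_1}+aQ_t-b(t-t_1)\le3\Lambda_t-\frac{bt}4<0 .$$
The locality loss never exceeds the squared error, so every arrival of $n^*$ after round $T_0$ is accepted. ∎

## D Proof of Proposition 2

Rejection by one expert could bias the data seen by the next. We handle this with a *reference system* that uses the same data and initial points but knows the task identities.

In the reference system, a recruited expert belongs to the class of the task that recruited it. Its candidate set $\mathcal S$ consists of the tasks in that class that are unclaimed at its recruitment. At the end of its probation, it *claims* the nearest task in $\mathcal S$. Routing follows three rules.

- A claimed task goes to its claimant.
- An unclaimed task is offered to the expert on probation in its class, which applies its threshold test. If there is no such expert, the task recruits the first idle expert.
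- A task that is rejected, or finds no idle expert, goes to the reserve.

Each class has at most one expert on probation at a time. Hence claims are distinct, and at most $N$ experts are recruited.

**The two systems agree.** At each recruitment in the reference system, start a solo expert with the recruit's initial point and candidate set. The recruitment and the candidate set do not depend on that initial point, or on current and future Gaussian vectors. Proposition 1 therefore applies conditionally. With probability at least $1-\delta/2$, its conclusion holds for every solo expert.

During probation, a reference expert is offered exactly the arrivals from its candidate set, so it coincides with its solo expert. On the event above, the two also coincide afterwards.

Suppose Algorithm 1 has agreed with the reference system before round $t$. By Lemma 2(d), $\mathcal C_t$ consists of the recruited experts in the class of $n_t$.

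If $n_t$ is claimed, it lies in the candidate set of each expert of its class that precedes the claimant. Those experts have claimed other tasks, so they reject it, and the claimant accepts it. If $n_t$ is unclaimed, it lies in every candidate set of its class. All experts past probation then reject it, and steps 2–4 of Algorithm 1 follow the reference rules. By induction, the systems agree in every round.

**The reference system finishes by $T_1$.** Cut time into periods of $T_0$ rounds. Every task arrives in each of the first $2J$ periods, except with probability at most $2JN\,2^{-\lfloor T_0/W\rfloor}\le\delta/4$.

Suppose a class has an unclaimed task at the start of period $2i-1$, and some expert stays idle throughout that period. When the task arrives, it has been claimed in the meantime, finds an expert on probation, or recruits one. In each case the class gains a claim by the end of period $2i$.

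Thus, at time $2JT_0$, either all tasks are claimed or no expert is idle. In the second case, all $M-1\ge N-1$ recruited experts hold claims by time $T_1$. At most one task then remains, and it alone goes to the reserve.

This defines $\pi$. If the reference system has not finished by $T_1$, let $\pi$ be a fixed injection. The total failure probability is at most $3\delta/4$. Finally, (4) follows from $1/b=320W/(\gamma p)$ and Lemma 3(d). ∎

## E Proof of Proposition 3

We repeatedly use that $\|u-w_n\|^2+\|u-w_{n'}\|^2\ge\Delta^2/2$ for every $u$ and $n\ne n'$.

1) Two tasks have the same nearest expert at time $T$. Hence $TG_T\ge\frac{\Delta^2}2\min_nL_n$, and $\min_nL_n/T\to1/N$ in mean.

2) Call the two tasks 1 and 2. Let $L_{m,n}$ count the arrivals of task $n$ routed to expert $m$. Then
$$TG_T\ge\frac{\Delta^2}2\sum_m\min\{L_{m,1},L_{m,2}\}.$$
Let $\bar L_{m,n}=\frac1N\sum_{t\le T}\mathbb P(m_t=m\mid\text{past},\,n_t=n)$. The total variation assumption gives $\sum_m\min\{\bar L_{m,1},\bar L_{m,2}\}\ge\omega T/N$.

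The martingale $L_{m,n}-\bar L_{m,n}$ has second moment at most $\mathbb E[L_{m,n}]$. By Cauchy–Schwarz, $\sum_m\mathbb E|L_{m,n}-\bar L_{m,n}|\le\sqrt{MT/N}$ for each $n$. The claim follows.

3) Let $v$ be the common signal. Draw the ground truths uniformly from the bounded open set of tuples in $(v^\perp)^N$ with norms below $R$ and pairwise distances above $\Delta$. All signal labels are then zero.

Condition on $X_1$ and $X_2$. Whether or not $n_1=n_2$, the $2(s-1)$ Gaussian labels are almost surely a surjective linear function of the ground truths. Since $2(s-1)<D$, some line in $v^\perp$ is orthogonal to all these Gaussian samples. That line contains an admissible tuple, because $\Delta\le R/N$.

The labels therefore have a positive density near zero both when $n_1=n_2$ and when $n_1\ne n_2$. So every test of $n_1=n_2$ based on the first two batches errs with probability at least some $c_0>0$. This applies in particular to the test $m_1=m_2$.

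Independently, rounds $3,\dots,N+2$ contain every task with probability $N!/N^N$. When both events occur, either two tasks share an expert in the first two rounds, or one task uses two of the $N$ experts. In both cases some expert receives two different tasks, so $TG_T\ge\Delta^2/2$. Averaging over the ground truths proves the claim. ∎

## F Proof of Theorem 1

By Lemma 2(d) and induction, the first arrival of a task recruits a new expert, and its later arrivals return to that expert. If $M=N$, the last task to appear has sole use of the reserve. An update never increases the distance to its own ground truth, so $F_t\le0$.

By Lemma 2(b), the expected error of task $n$ after $L\ge1$ arrivals is $r^Le_n$. This gives the first formula.

For the i.i.d. order, condition on $n_\tau=n$. The number of arrivals of $n$ up to round $t\ge\tau$ is then $1+\mathrm{Bin}(t-1,1/N)$. Hence
$$\mathbb E\big[\mathcal E_\tau(w_t^{(m_\tau)})\big]=r\,\bar e\,\lambda^{t-1}.$$
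Summing over $\tau$ gives the other two formulas. ∎

*Remark.* Suppose the signals are nonzero and none is a positive multiple of another. The same routing can then be computed without labels, by storing each task's first feature matrix and matching column directions. For that variant, Theorem 1 also holds with the zero initialization of Li et al. (2025).

## G Proof of Theorem 2

Since $M=N$, the map $\pi$ of Proposition 2 is a bijection. Let $\tilde w_n$ be obtained from $w_{T_1}^{(\pi(n))}$ by training on exactly the arrivals of task $n$ in rounds $T_1+1,\dots,T$. Recurrence and Lemma 2(b),(c) give
$$\mathbb E\|\tilde w_n-w_n\|^2\le4(T_1+1)R^2\Big(1-\frac\gamma2\Big)^{\lfloor(T-T_1)/W\rfloor}\le\frac{R^2}{NT}.$$
The last step uses $T-T_1\ge T_0$ and $\gamma T_0/W\ge C_0\log(NT)$. Thus $\eta=\sum_n\|\tilde w_n-w_n\|^2$ has mean at most $R^2/T$.

On the event of Proposition 2, $w_T^{(\pi(n))}=\tilde w_n$ for every $n$. Each round after $T_1$ then contributes at most $\eta$ to $TG_T$. Each earlier round contributes at most $2\eta+8R^2$, because every expert is within $\sqrt\eta$ of a ground truth.

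The complementary event has probability at most $T^{-2}$, and $G_T\le8TR^2$ always holds by Lemma 2(c). Therefore
$$\mathbb E[G_T]\le\frac{(8T_1+10)R^2}T\le\frac{9R^2T_1}T .$$
Finally, $F_T\le\frac T{T-1}G_T\le\frac{10}9G_T$, and (4) gives the explicit form. ∎

## H Proof of Theorem 3

**Routing.** Consider a solo expert whose set $\mathcal S$ is a union of clusters. For a fixed vector $e$ and a uniformly random projector $P$ of rank $s-1$ in $\mathbb R^D$, Lemma 2.2 of Dasgupta & Gupta (2003) implies that
$$\tfrac\gamma2\|e\|^2\le\|Pe\|^2\le2\gamma\|e\|^2\tag{15}$$
fails with probability at most $2e^{-(s-1)/11}$.

Apply this in each round $t\le T$ with $n_t\in\mathcal S$, to all vectors $u_{t-1}-w_n$ and $w_n-w_{n'}$ with $n,n'\in\mathcal S$. Since $s\ge C\log(NT)$, all these bounds hold except with probability $\delta/(4N)$.

Put $\varrho=\Delta/5$. On the event of Lemma 4, the threshold falls to $\gamma\varrho^2/4$ or below by round $T_0$. This first happens at an acceptance of some task $n$, with loss at most $\gamma\varrho^2/2$. By (15), the expert is then within $\varrho$ of $w_n$. Its threshold is frozen at $5\gamma\varrho^2$.

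While the expert remains within $\varrho$ of $w_n$, (15) has three consequences.

- Tasks in the cluster of $n$ have loss at most $2\gamma(3\varrho/2)^2<5\gamma\varrho^2$, and are accepted.
- Other tasks in $\mathcal S$ have loss at least $\frac\gamma2(4\varrho)^2>5\gamma\varrho^2$, and are rejected.
- After an acceptance, the squared distance to $w_n$ is at most $(1-\frac\gamma2)\varrho^2+2\gamma(\varrho/2)^2=\varrho^2$.

Hence Proposition 1 holds up to round $T$, with the cluster of the nearest task in place of that task. Appendix D now applies with each expert claiming this cluster. It gives a bijection $\pi$ from clusters to experts, determined by the first $T_1$ rounds. With probability at least $1-\delta$, routing follows $\pi$ in rounds $T_1+1,\dots,T$.

**Error.** For cluster $k$, let $\tilde w_{k,t}$ start from $w_{T_1}^{(\pi(k))}$ and train on all later arrivals of that cluster. Fix a task $n$ in the cluster. Let $z_t$ be the expectation of $\|\tilde w_{k,t}-w_n\|^2$ given the first $T_1$ rounds. Lemma 2(b) gives
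$$(z_t-\psi_n)_+\le\Big(1-\frac\gamma N\Big)(z_{t-1}-\psi_n)_+ .$$
If we also condition on $n_\tau=n$ for one $\tau>T_1$, this recursion still holds for $t\ne\tau$, and $z_\tau\le z_{\tau-1}$. In both cases, Lemma 2(c) and the choice of $T_0$ give $z_T\le\psi_n+R^2/T$.

On the routing event, the final experts are the models $\tilde w_{k,T}$. On that event, each round after $T_1$ thus contributes at most $\Psi+R^2/T$ to $\mathbb E[TG_T]$. Each earlier round contributes at most $2(\max_n\psi_n+R^2/T)+8R^2\le9R^2$. The failure event adds at most $8R^2/T$ to $\mathbb E[G_T]$. Summing these terms proves the theorem. ∎
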